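\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\LARGE \bf On when dual-rate consensus is faster than single-rate consensus under transmission delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies single-integrator agents that update their control at every step with a gain in $(0,1)$, transmit their states every $N$ steps, and receive them after a common delay of $h\geq1$ steps. The graph may be weighted and directed. We assume that $1$ is a simple eigenvalue of its normalized adjacency matrix and that the largest modulus $\sigma$ of the other eigenvalues is positive. Let $\phi$ be the smallest absolute argument among those of modulus $\sigma$. We prove that $N=1$ gives the best asymptotic convergence rate for every gain if and only if $\sigma^{h/(h+1)}\cos(\phi/(h+1))\leq\cos\phi$. We also prove that the per-transmission objective of Umsonst and Ferizbegovic has a minimizer over all integers $N\geq1$ if and only if $\sigma>\cos\phi$, which was known for undirected graphs and $N\geq h$. For a fixed gain and growing delay, the latter condition decides whether the speed-up over $N=1$ stays bounded away from one. If $\sigma=1$, the speed-up is of order $h^2$.
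\end{abstract}

\section{Introduction}
Agents that seek consensus over a network can often compute much faster than they communicate. Transmitting less frequently saves bandwidth, but it also makes the received information older. It is therefore natural to ask whether fewer transmissions must slow down the convergence.

For single-rate systems, Atay~\cite{Atay} has characterized when consensus is reached under transmission delays. The stability regions of the underlying difference equation with a complex coefficient are described in \cite{Kaslik,Kipnis}. When the whole feedback term is delayed, Moradian and Kia~\cite{Moradian} show that the arguments of the rightmost eigenvalues decide whether a delay can accelerate a continuous-time system. For this type of delay and a real spectrum, the rate depends only on the two extreme modes \cite{Moradian,Ballotta}. These results do not involve a second sampling rate.

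Our starting point is the work of Umsonst and Ferizbegovic~\cite{UF}, which also reviews the dual-rate literature. They consider undirected graphs and a ratio $N$ between the two sampling periods that is at least the delay $h$, and they minimize the contraction factor per transmission. In terms of the normalized Laplacian eigenvalues $0<\lambda_1\leq\dots\leq\lambda_{n-1}$, their main result \cite[Thm.~3]{UF} says that a finite minimizer exists exactly when $|1-\lambda_1|<|1-\lambda_{n-1}|$ or $\lambda_1=\lambda_{n-1}$. This objective does not account for the time between transmissions, so on the remaining graphs it favors $N\to\infty$, whereas their simulations favor $N=1$. They ask whether $N=1$ is always best on those graphs, whether their minimizer bounds the best ratio from above, whether the extreme modes suffice, and what happens for $N<h$.

We make three contributions, for gains in $(0,1)$ and a common constant delay $h\geq1$. First, we extend \cite[Thm.~3]{UF} to all integers $N\geq1$ and to the weighted directed graphs of Assumption~\ref{as:graph} below. Second, we pass to the exact asymptotic rate per time step and give, for each delay, a necessary and sufficient condition on the graph for $N=1$ to be optimal at every gain. This is the central result. On directed graphs its condition differs from that of the first result. Third, we determine the order of the best speed-up for a fixed gain and long delays. Along the way we answer the first three questions of \cite{UF}, with speed understood as the asymptotic rate, and show that the optimal ratio can lie strictly between $1$ and $h$.

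Section~\ref{sec:problem} sets up the model and Section~\ref{sec:consensus} computes its rate. Section~\ref{sec:properties} contains the main results, which are illustrated in Section~\ref{sec:examples}. Section~\ref{sec:conclusion} concludes, and the longer proofs are in the Appendix.

\textit{Notation:} The imaginary unit is $\ii$, and $\arg$ takes values in $(-\pi,\pi]$. The vector of ones is $\mathbf 1$. For $0\leq v_1<v_2<\pi/2$,
\begin{equation*}
T(v_1,v_2)=\frac{\log\cos v_1-\log\cos v_2}{v_2-v_1}
\end{equation*}
is the mean of $\tan$ over $[v_1,v_2]$, and $T(v,v)=\tan v$. Thus, $T$ is increasing in both arguments.

\section{Problem Formulation}
\label{sec:problem}
We use the model of \cite{UF} with $n\geq2$ agents, but admit more graphs. Let $a_{ij}\geq0$ be the weight that agent $i$ gives to the measurement of agent $j$. Let $A=[a_{ij}]$, let $D$ be the diagonal matrix of the row sums of $A$, and let $W=D^{-1}A$.

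\begin{assumption}
\label{as:graph}
All row sums of $A$ are positive, $\mu_0=1$ is a simple eigenvalue of $W$, and the remaining eigenvalues $\mu_1,\dots,\mu_{n-1}$ are not all zero.
\end{assumption}
The last requirement is automatic without self-loops, because $W$ then has trace zero. The normalized Laplacian $I-W$ has the eigenvalues $\lambda_i=1-\mu_i$. Our conditions involve only
\begin{equation*}
\sigma=\max_{i\geq1}|\mu_i|,\quad
\phi=\min\{|\arg\mu_i|: i\geq1,\ |\mu_i|=\sigma\},
\end{equation*}
where $\sigma\in(0,1]$ since $W$ is stochastic. As $W$ is real, $\mu_*=\sigma e^{\ii\phi}\neq1$ is one of its eigenvalues.

\begin{assumption}
\label{as:rates}
The gain $\epsilon$ lies in $(0,1)$. The sampling period ratio $N$ and the delay $h$ are positive integers.
\end{assumption}
Both assumptions hold throughout, and we abbreviate $\eta=1-\epsilon$ and $H=h+1$. The states are transmitted at multiples of $N$, arrive $h$ steps later, and are held until the next arrival. This gives
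\begin{equation}
\label{eq:system}
x(k+1)=\eta x(k)+\epsilon Wx\big(N\lfloor (k-h)/N\rfloor\big)
\end{equation}
for $k\geq0$, where $x(k)=x(0)\in\mathbb R^n$ for $k<0$. Let $p^\top W=p^\top$ and $p^\top\mathbf 1=1$. We measure speed by the worst-case convergence factor per time step,
\begin{equation*}
R(N)=\sup_{x(0)}\limsup_{k\to\infty}\|x(k)-\mathbf 1p^\top x(0)\|^{1/k}.
\end{equation*}

\begin{problem}
\label{prob:when}
For a given $h$, characterize the graphs on which $N=1$ minimizes $R$ for every gain.
\end{problem}
\begin{problem}
\label{prob:much}
For a given gain, bound the minimizers of $R$ and quantify their advantage over $N=1$.
\end{problem}

\section{Convergence to the consensus value}
\label{sec:consensus}
As in \cite{UF}, we observe \eqref{eq:system} once per transmission. Define
\begin{equation*}
q=\lceil H/N\rceil,\quad s=qN-h,\quad t=\eta^s,\quad g=\eta^N,
\end{equation*}
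so that $1\leq s\leq N$ and $0<g\leq t\leq\eta$. Of the $N$ updates that follow time $lN$, the last $s$ use the sample $x((l+1-q)N)$ and the others use $x((l-q)N)$. Hence, $y(l)=x(lN)$ obeys
\begin{multline}
\label{eq:slow}
y(l+1)=gy(l)+(1-t)Wy(l+1-q)\\+(t-g)Wy(l-q).
\end{multline}
A mode $\mu$ has the characteristic polynomial
\begin{equation}
\label{eq:poly}
P_\mu(z)=z^q(z-g)-\mu\big((1-t)z+t-g\big),
\end{equation}
which is that of \cite{UF}, up to a factor $z$ when $N$ divides $h$. Let $\rho_N(\mu)=\rho_N(\bar\mu)$ be the largest modulus of its roots, and let $\bar\rho(N)=\max_{i\geq1}\rho_N(\mu_i)$. We will often use
\begin{equation*}
B(X)=1-t+(t-g)X,\qquad \Phi(X)=\frac{X^qB(X)}{1-gX},
\end{equation*}
for which
\begin{equation}
\label{eq:Q}
Q_\mu(X):=X^{q+1}P_\mu(1/X)=(1-gX)\big(1-\mu\Phi(X)\big).
\end{equation}
For $\mu\neq0$ we have $P_\mu(g)\neq0$, so the nonzero roots of $P_\mu$ are the reciprocals of the solutions of $\Phi(X)=1/\mu$.

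The stability part of the next result is that of \cite{Atay,UF}.

\begin{proposition}
\label{prop:rate}
It holds that $R(N)=\bar\rho(N)^{1/N}<1$.
\end{proposition}
\begin{proof}
If $|\mu|\leq1$ and $P_\mu(z)=0$ with $|z|\geq1$, then $|z-g|\leq1-g$. This forces $z=1$ and $\mu=1$. Thus, $\bar\rho(N)<1$.

The error $x(k)-\mathbf 1p^\top x(0)$ solves \eqref{eq:system} in $\ker p^\top$. Triangularizing $W$ on this subspace shows that \eqref{eq:slow} has the characteristic polynomial $\prod_{i\geq1}P_{\mu_i}$ there. The errors between two samples are bounded by a constant times the largest of the preceding $q+1$ sampled errors. Hence, $R(N)^N\leq\bar\rho(N)$.

Conversely, let $x(0)$ be an eigenvector for $\mu\neq1$. Then \eqref{eq:slow} gives
\begin{equation*}
\sum_{l\geq0}y(l)X^l=\frac{x(0)}{1-X}\Big(1-\frac{(1-\mu)(1-g)X}{Q_\mu(X)}\Big).
\end{equation*}
Every zero of $Q_\mu$ is a pole, so $\limsup\|y(l)\|^{1/l}=\rho_N(\mu)$. The real or the imaginary part of $x(0)$ attains the same value.
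\end{proof}

\begin{remark}
Applying $I-\mathbf 1p^\top$ to \eqref{eq:system} shows that $R(N)$ is also the worst-case factor of the disagreement $\max_ix_i(k)-\min_ix_i(k)$, even for arbitrary initial histories.
\end{remark}

In this notation, the objective of \cite{UF} is
\begin{equation*}
J(N)=\max\big(\bar z_0(N),\bar\rho(N)\big),
\end{equation*}
where $\bar z_0(N)$ is the largest root modulus of $P_1(z)/(z-1)$. Factoring $P_1$ gives
\begin{equation}
\label{eq:z0}
\bar z_0(N)=\eta^{N-h}(1-\eta^h)\quad\text{for }N\geq h.
\end{equation}

\section{Convergence properties}
\label{sec:properties}
For $N\geq h$, the nonzero roots of \eqref{eq:poly} solve a quadratic equation, on which the analysis in \cite{UF} rests. For $N<h$ the degree is unbounded, so we work with the modulus and phase of $\Phi$ instead.

\subsection{Individual modes}
For $\mu\notin\{0,1\}$, write $m=|\mu|$ and $\omega=|\arg\mu|$. Among these modes we single out the sets
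\begin{align*}
\mathcal D&=\{\mu: m\leq\cos\omega\},\\
\Omega_h&=\{\mu: m^{h/H}\cos(\omega/H)\leq\cos\omega\}.
\end{align*}
The first is the disc $|\mu-\frac12|\leq\frac12$ without the points $0$ and $1$. Either inequality forces $\omega<\pi/2$. For such $\omega$ and $u=-\log m$,
\begin{equation}
\label{eq:regions}
\begin{aligned}
\mu\in\mathcal D&\iff u\geq\omega T(0,\omega),\\
\mu\in\Omega_h&\iff u\geq\omega T(\omega/H,\omega).
\end{aligned}
\end{equation}
Consequently, $(0,1)\subset\Omega_1\subset\Omega_2\subset\dots\subset\mathcal D$, and a mode stays in $\Omega_h$ when $m>0$ or $\omega$ is decreased.

\subsubsection{Considering $\mu\in\mathcal D$}
These modes obey a speed limit that no gain or sampling period ratio can overcome.

\begin{theorem}
\label{thm:disc}
If $\mu\in\mathcal D$, then $\rho_N(\mu)^q>|\mu|$ for all $N\geq1$. In particular, $\rho_N(\mu)>|\mu|$ and $\rho_N(\mu)^{1/N}>|\mu|^{1/H}$.
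\end{theorem}
\begin{proof}
See Appendix~\ref{app:disc}.
\end{proof}

\subsubsection{Considering $\mu\in\Omega_h$}
These modes are slowed down by every $N\geq2$. The following comparison is the main step of the paper.

\begin{theorem}
\label{thm:compare}
Let $\mu\in\Omega_h$ and $N\geq2$. Then
\begin{equation*}
\rho_1(\nu)<\rho_N(\mu)^{1/N}
\end{equation*}
for $\nu=0$ and for every $\nu$ with $0<|\nu|\leq|\mu|$ and $|\arg\nu|\geq|\arg\mu|$, including $\nu=\mu$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:compare}.
\end{proof}

\subsubsection{Considering arbitrary modes}
The next expansion will show that neither set can be enlarged.

\begin{lemma}
\label{lem:expansion}
Fix $q$ and $\mu=me^{\pm\ii\omega}\neq0$, with $\omega\in[0,\pi]$, and regard $0\leq g\leq t$ as free parameters in \eqref{eq:poly}. As $t\to0$, uniformly in $g$,
\begin{equation*}
\rho_N(\mu)^q=m\Big[1+t\Big(m^{-1/q}\cos\frac{\omega}{q}-1\Big)\Big]+O(t^2).
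\end{equation*}
For a fixed graph, the same holds for $\bar\rho(N)^q$ with $(\sigma,\phi)$ in place of $(m,\omega)$. In particular, for $q=1$, that is, for $N>h$,
\begin{equation}
\label{eq:q1}
\bar\rho(N)=\sigma-t(\sigma-\cos\phi)+O(t^2),
\end{equation}
with a constant that depends only on the graph.
\end{lemma}
\begin{proof}
At $t=g=0$ we have $P_\mu(z)=z(z^q-\mu)$, whose roots are simple. Hence, one root is $O(t)$ and the others are $z=z_0+O(t)$ with $z_0^q=\mu$. The latter satisfy
\begin{equation}
\label{eq:rootform}
z^q=\mu\Big(1+t\,\frac{1-z}{z-g}\Big),
\end{equation}
so $|z|^q=m[1+t(\re z_0^{-1}-1)]+O(t^2)$. The largest value of $\re z_0^{-1}$ is $m^{-1/q}\cos(\omega/q)$. For small $t$ only modes of modulus $\sigma$ can attain $\bar\rho(N)$, and among them the cosine is largest for $\omega=\phi$.
\end{proof}

\begin{lemma}
\label{lem:lower}
For all $N\geq1$, $R(N)^{qN}\geq\frac12(\epsilon\sigma-\eta^{qN})$.
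\end{lemma}
\begin{proof}
Let $z_0,\dots,z_q$ be the roots of $P_{\mu_*}$, so that $Q_{\mu_*}(X)=\prod_j(1-z_jX)$. Taking logarithms in \eqref{eq:Q} and comparing the coefficients of $X^q$ gives $\sum_jz_j^q=g^q+q\mu_*(1-t)$. Since $1-t\geq\epsilon$, we get $(q+1)\bar\rho(N)^q\geq q\epsilon\sigma-g^q$. Now use $\frac q{q+1}\geq\frac12\geq\frac1{q+1}$.
\end{proof}

\subsection{Choosing the sampling period ratio $N$}
We now combine the modes. Part (a) below extends \cite[Thm.~3]{UF}, and part (b) solves Problem~\ref{prob:when}.

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{as:graph} and~\ref{as:rates} hold and fix $h$.
\begin{itemize}
\item[(a)] For each gain, $J$ has a minimizer over $N\geq1$ if and only if $\sigma>\cos\phi$. The same is true over $N\geq h$.
\item[(b)] The ratio $N=1$ minimizes $R$ for every $\epsilon\in(0,1)$ if and only if
\begin{equation}
\label{eq:criterion}
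\sigma^{\frac h{h+1}}\cos\frac{\phi}{h+1}\leq\cos\phi.
\end{equation}
If \eqref{eq:criterion} holds, then $N=1$ is the only minimizer. If it fails, then $R(h+1)<R(1)$ for all $\epsilon$ close enough to $1$.
\item[(c)] For each gain, $R$ has a minimizer. More precisely, for any $N_0\geq1$ we have $R(N)>R(N_0)$ whenever
\begin{equation}
\label{eq:cutoff}
N>\frac{\log(\epsilon\sigma/3)}{\log\max(\eta,R(N_0))}.
\end{equation}
Moreover, if $N^*$ minimizes $J$ over $N\geq h$, then $R(N)>R(N^*)$ for all $N>N^*$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The last statement confirms, for the asymptotic rate, the upper bound suggested by the simulations in \cite{UF}.

\begin{remark}
The condition in (a) also governs the joint choice of gain and ratio. By Lemma~\ref{lem:expansion}, $R(1)\to\sigma^{1/H}$ as $\epsilon\to1$. If $\sigma\leq\cos\phi$, this limit is the infimum of $R$ over all $(\epsilon,N)$, by Theorem~\ref{thm:disc}. Otherwise, \eqref{eq:q1} shows that $R(H)<\sigma^{1/H}$ for gains close to $1$.
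\end{remark}

To complete our answer to Problem~\ref{prob:much}, consider the factor by which the best ratio increases the exponential rate,
\begin{equation*}
S(h)=\max_{N\geq1}\frac{\log R(N)}{\log R(1)}\geq1.
\end{equation*}

\begin{theorem}
\label{thm:delay}
Fix the graph and the gain, and let $h\to\infty$.
\begin{itemize}
\item[(a)] If $\sigma\leq\cos\phi$, then $S(h)\to1$.
\item[(b)] If $\cos\phi<\sigma<1$, then $S(h)$ is bounded and $\liminf S(h)>1$.
\item[(c)] If $\sigma=1$, then $S(h)/h^2$ stays between two positive constants.
\end{itemize}
The lower bounds in (b) and (c) are achieved for large $h$ by $N=h+s$, with $s$ independent of $h$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:delay}.
\end{proof}

Note that both controllers use the same gain in this comparison. It is not retuned as the delay grows.

\subsection{Implications for undirected graphs}
In this subsection the graph is connected, undirected, unweighted, and free of self-loops, as in \cite{UF}. The modes are then real, and we order them as $\mu_1\geq\dots\geq\mu_{n-1}$.

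\begin{corollary}
\label{cor:undirected}
If $\lambda_1+\lambda_{n-1}\leq2$, then $N=1$ is the only minimizer of $R$ for all $\epsilon$ and $h$. Otherwise, some $N>h$ is strictly faster than $N=1$, both for each $h$ when $\epsilon$ is close to $1$ and for each $\epsilon$ when $h$ is large. On bipartite graphs and for a fixed gain, $S(h)$ is of order $h^2$.
\end{corollary}
\begin{proof}
We have $\phi=0$ if $\mu_1+\mu_{n-1}\geq0$, and $\phi=\pi$ otherwise. Bipartite graphs have $\mu_{n-1}=-1$. Now apply Theorems~\ref{thm:main} and~\ref{thm:delay}.
\end{proof}

The inequality $\lambda_1+\lambda_{n-1}>2$ is equivalent to the condition of \cite[Thm.~3]{UF}. Thus, on every graph for which that theorem favors $N\to\infty$, the agents should in fact transmit at every step.

\begin{proposition}
\label{prop:two}
For all $N\geq1$,
\begin{equation*}
\bar\rho(N)=\max\big(\rho_N(\mu_1),\rho_N(\mu_{n-1})\big).
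\end{equation*}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:two}.
\end{proof}

This proves the reduction of $J$ to three modes conjectured in \cite{UF}. The stronger ordering proposed there, $\rho_N(\mu_{n-1})\geq\rho_N(\mu_i)$ for all $\mu_i<0$, can fail. On the path with four vertices and with $h=N=1$ and $\epsilon=0.1$, the modes $-\frac12$ and $-1$ give $(0.9+\sqrt{0.61})/2$ and $(0.9+\sqrt{0.41})/2$, respectively.

Finally, the ratios between $1$ and $h$ cannot be left out of the search.

\begin{proposition}
\label{prop:divisor}
For every $h\geq1$ and every divisor $N_0$ of $h+1$, there are an even cycle and a gain for which $N_0$ is the only minimizer of $R$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:divisor}.
\end{proof}

\section{Numerical Examples}
\label{sec:examples}
We first revisit the two graphs of \cite[Sec.~V]{UF}. The first has $\mu_1\approx0.554$ and $\mu_5\approx-0.877$. Table~\ref{tab:example} is obtained from these rounded values and the quadratic formula. Among the listed ratios, $J$ is smallest at $N=16$, while $R$ is smallest at $N=14$. The latter is the best ratio found by simulation in \cite[Table~I]{UF}. The second graph has $\mu_1\approx0.658$ and $\mu_5\approx-0.621$. By Corollary~\ref{cor:undirected}, $N=1$ minimizes $R$ on it for every gain and delay.

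\begin{table}[h]
\centering
\begin{tabular}{c|c|c|c|c|c|c}
$N$&12&13&14&15&16&17\\\hline
$J(N)$&0.683&0.655&0.632&0.613&0.605&0.703\\\hline
$-100\log R(N)$&3.18&3.25&3.28&3.26&3.14&2.08
\end{tabular}
\caption{The two objectives for $\epsilon=0.3$ and $h=10$.}
\label{tab:example}
\end{table}

Next, take three agents on a directed ring with self-loops, $W=(1-c)I+cC$, where $C$ is a cyclic permutation matrix. For $c=1/3$ we have $\sigma=1/\sqrt3$ and $\phi=\pi/6$. Then $\mu_*\in\Omega_1$, so $N=1$ is optimal for all gains and delays. For $c=1/2$ we have $\sigma=1/2$ and $\phi=\pi/3$. Now $\mu_*$ lies on the boundary of the disc and, by \eqref{eq:regions}, in none of the sets $\Omega_h$. Hence, $J$ has no minimizer, and yet $N=h+1$ beats $N=1$ for gains close to $1$. This cannot happen on an undirected graph.

\section{Conclusion}
\label{sec:conclusion}
For single-integrator agents with a common constant delay and a gain in $(0,1)$, one eigenvalue decides whether transmitting less often can improve the asymptotic rate. If it lies in $\Omega_h$, single-rate consensus is fastest for every gain. If it does not, $N=h+1$ is faster for gains close to $1$. The larger set $\mathcal D$ decides whether the objective of \cite{UF} has a minimizer and whether the advantage persists for long delays.

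When \eqref{eq:criterion} fails, we obtain the best ratio for a given gain from a finite search, but not in closed form. Proposition~\ref{prop:divisor} indicates that a formula would involve the arithmetic of $h+1$. Gains above $1$, link-dependent delays, and finite-horizon performance are not covered here.

\appendix
\subsection{Modulus and phase of $\Phi$}
\label{app:phase}
Let $\mathcal H=\{X:0<|X|<1/g,\ \im X\geq0\}$, and let $\mathcal Q$ be the part of $\mathcal H$ with $\arg X\leq\pi/2$. For $X\in\mathcal H$ with $B(X)\neq0$,
\begin{equation}
\label{eq:theta}
\Theta(X)=q\arg X+\arg B(X)-\arg(1-gX)
\end{equation}
is an argument of $\Phi(X)$, and each of its three terms is nonnegative. We record three facts.

\emph{(F1) For fixed $|X|$, the modulus $|\Phi(X)|$ is nonincreasing in $\arg X\in[0,\pi]$.} Indeed, $|B(X)|$ is nonincreasing and $|1-gX|$ is increasing.

\emph{(F2) For $X=e^\zeta\in\mathcal Q$ with $\im\zeta=\arg X$, the analytic function $\Lambda(\zeta)=\log|\Phi(X)|+\ii\Theta(X)$ has $\re\Lambda'>0$ and $\im\Lambda'\geq0$. If $t=g$, this holds on all of $\mathcal H$.} To see this, write
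\begin{equation*}
\Lambda'(\zeta)=q+\frac{(t-g)X}{B(X)}+\frac{gX}{1-gX}.
\end{equation*}
The second term lies in the closed first quadrant for $X\in\mathcal Q$ and vanishes if $t=g$. On $\mathcal H$, the third has real part above $-1/2$ and nonnegative imaginary part. Where (F2) applies, $\Theta$ is therefore strictly increasing in $\arg X$ and nondecreasing in $|X|$, and $|\Phi|$ is strictly increasing in $|X|$.

\emph{(F3) Let $0\leq\omega\leq q\pi/2$. For each $r\in(0,1/g)$ there is exactly one $X_\omega(r)\in\mathcal Q$ with modulus $r$ and $\Theta=\omega$. It is continuous in $r$, and $\Phi(X_\omega(r))\to0$ as $r\to0$.} This follows from (F2), since $\Theta(r)=0$ and $\Theta(X)\geq q\arg X$.

\begin{lemma}
\label{lem:root}
Let $u>0$ and $0\leq\omega<\pi/2$. There is $X=e^{\alpha+\ii\beta}\in\mathcal Q$ with $|\Phi(X)|=e^u$, $\Theta(X)=\omega$, and
\begin{equation}
\label{eq:slope}
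\alpha>0,\qquad 0\leq q\beta\leq\omega,\qquad \alpha\omega\geq\beta u.
\end{equation}
Here $\beta>0$ if $\omega>0$, and $\rho_N(e^{-u\pm\ii\omega})\geq e^{-\alpha}$.
\end{lemma}
\begin{proof}
Let $r\to1/g$. If $\arg X_\omega(r)\to\beta_0>0$ along a sequence, then \eqref{eq:theta} gives $\omega\geq q\beta_0+(\pi-\beta_0)/2>\pi/2$, which is false. Hence, $X_\omega(r)\to1/g$ and $|\Phi(X_\omega(r))|\to\infty$. By (F3), $|\Phi(X)|=e^u$ for some $X=X_\omega(r)$. Then $1/X$ is a root of $P_\mu$ for $\mu=e^{-u-\ii\omega}$. We have $\alpha>0$ because $|\Phi|\leq1$ on the closed unit disc, and the claims about $\beta$ follow from \eqref{eq:theta}.

Finally, let $\zeta=\alpha+\ii\beta$. Since $\Lambda(0)=0$,
\begin{equation*}
\frac{u+\ii\omega}{\alpha+\ii\beta}=\int_0^1\Lambda'(v\zeta)\,dv.
\end{equation*}
By (F2), the imaginary part is nonnegative, which means $\alpha\omega\geq\beta u$.
\end{proof}

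\subsection{Proof of Theorem~\ref{thm:disc}}
\label{app:disc}
Take $X$ from Lemma~\ref{lem:root}. It suffices to show $q\alpha<u$. Suppose that $q\alpha\geq u$. Then $|\Phi(X)|=e^u$ gives
\begin{equation}
\label{eq:contra}
|B(X)|\leq|1-gX|.
\end{equation}
If $\omega=0$, then $1<X<1/g$ and $B(X)\geq1-g>1-gX$, a contradiction.

Let $\omega>0$. By \eqref{eq:slope} and \eqref{eq:regions}, $\alpha\geq\beta T(0,\omega)\geq\beta T(0,\beta)$, that is, $\re X\geq1$. Thus, $|B(X)|\geq1-g$, and \eqref{eq:contra} yields $|1-gX|\geq1-g$.

Put $\chi=-\arg(1-gX)>0$, so that $q\beta+\chi\leq\omega$ by \eqref{eq:theta}. The law of sines in the triangle with vertices $0$, $1$, and $gX$ gives
\begin{equation*}
g|X|=\frac{\sin\chi}{\sin(\beta+\chi)},\qquad |1-gX|=\frac{\sin\beta}{\sin(\beta+\chi)}.
\end{equation*}
Hence, $|1-gX|\geq1-g$ reads $\sin\chi/|X|\geq\sin(\beta+\chi)-\sin\beta$, which simplifies to
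\begin{equation*}
e^\alpha\leq\frac{\cos(\chi/2)}{\cos(\chi/2+\beta)}.
\end{equation*}
Since $\tan$ is increasing,
\begin{equation*}
q\alpha\leq\int_{\chi/2}^{\chi/2+q\beta}\tan v\,dv<\int_0^\omega\tan v\,dv\leq u,
\end{equation*}
a contradiction. The last two claims of the theorem follow from $|\mu|<1$, $q\geq1$, and $qN\geq H$.

\subsection{Proof of Theorem~\ref{thm:compare}}
\label{app:compare}
Take $X$ from Lemma~\ref{lem:root} and let $w=\kappa e^{\ii\psi}$, where $\kappa=e^{\alpha/N}$ and $\psi=\beta/N$. Then $w^N=X$, $1<\kappa<1/\eta$, and $\rho_N(\mu)^{1/N}\geq1/\kappa$. We will show $\rho_1(\nu)<1/\kappa$. For $N=1$, the functions $\Phi$ and $\Theta$ become
\begin{equation*}
\Phi_1(w)=\frac{\epsilon w^H}{1-\eta w},\quad \Theta_1(w)=H\arg w-\arg(1-\eta w),
\end{equation*}
and the plan is to compare them with $\Phi(X)$ and $\Theta(X)$.

\emph{Step 1: Location of $w$.} By \eqref{eq:slope} and $qN\geq H$, we have $\psi\leq\omega/H$ and $N\psi\leq\omega<\pi/2$. If $\omega>0$, then \eqref{eq:slope} and \eqref{eq:regions} give
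\begin{equation*}
\log\kappa\geq\psi T(\omega/H,\omega)\geq\psi T(\psi,N\psi)\geq\psi T(0,\psi).
\end{equation*}
By the definition of $T$, this implies
\begin{equation}
\label{eq:key}
\kappa^N\cos N\psi\geq\kappa\cos\psi\geq1.
\end{equation}
If $\omega=0$, then $\psi=0$ and \eqref{eq:key} is immediate.

Call an index $j\in\{0,\dots,N-1\}$ \emph{low} if $j<s$ and \emph{high} otherwise. Let $c_j=s-1$ for low $j$ and $c_j=N+s-1$ for high $j$. Summing geometric series gives
\begin{align*}
U&:=\sum_{j=0}^{N-1}\eta^jw^{c_j}=\frac{w^{s-1}B(X)}{\epsilon},\\
V&:=\sum_{j=0}^{N-1}\eta^jw^j=\frac{1-gX}{1-\eta w}.
\end{align*}
Since $qN=H+s-1$, we obtain $\Phi(X)/\Phi_1(w)=U/V$.

\emph{Step 2: $|\Phi_1(w)|<|\Phi(X)|$.} Write $|U|^2=\sum_\ell\eta^\ell U_\ell$ and $|V|^2=\sum_\ell\eta^\ell V_\ell$, where $0\leq\ell\leq2N-2$ and
\begin{align*}
U_\ell&=\sum_{j+k=\ell}\kappa^{c_j+c_k}\cos\big((c_j-c_k)\psi\big),\\
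V_\ell&=\sum_{j+k=\ell}\kappa^\ell\cos\big((j-k)\psi\big).
\end{align*}
Both sums run over the same $n_\ell\leq N$ ordered pairs, and $V_\ell\leq n_\ell\kappa^\ell$. In $U_\ell$, two low indices contribute $\kappa^{2s-2}$, and two high indices contribute $\kappa^{2s-2+2N}$. By \eqref{eq:key}, a mixed pair contributes
\begin{equation}
\label{eq:mixed}
\kappa^{2s-2+N}\cos N\psi\geq\kappa^{2s-1}\cos\psi\geq\kappa^{2s-2}.
\end{equation}
We verify $U_\ell\geq V_\ell$ in four cases.
\begin{itemize}
\item \textbf{Case 1:} $\ell\leq2s-2$. Every term of $U_\ell$ is at least $\kappa^{2s-2}\geq\kappa^\ell$.
\item \textbf{Case 2:} $\ell=2s-1$. All pairs are mixed and have $1\leq|j-k|<N$. By \eqref{eq:mixed}, each contributes at least $\kappa^\ell\cos\psi\geq\kappa^\ell\cos((j-k)\psi)$.
\item \textbf{Case 3:} $\ell\geq2s$ and no pair is mixed. All indices are high, and every term exceeds $\kappa^{2N-2}\geq\kappa^\ell$.
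\item \textbf{Case 4:} $\ell\geq2s$ and some pair is mixed. Then $\ell\leq N+s-2$, so there are exactly $d=\ell-2s+1\geq1$ pairs of high indices. The inequality of arithmetic and geometric means and $n_\ell\leq N$ give
\begin{equation*}
\frac{U_\ell}{n_\ell}\geq\kappa^{2s-2+2Nd/n_\ell}\geq\kappa^{2s-2+2d}=\kappa^{\ell+d-1}\geq\kappa^\ell.
\end{equation*}
\end{itemize}
If $s\geq2$, then $U_0>V_0$. If $s=1$, then $N-1$ is high because $N\geq2$, and $U_{2N-2}>V_{2N-2}$. Hence, $|U|>|V|$.

\emph{Step 3: $\Theta_1(w)\leq\Theta(X)$.} Consider
\begin{equation*}
\im(U\bar V)=\sum_{j,k}\eta^{j+k}\kappa^{c_j+k}\sin\big((c_j-k)\psi\big).
\end{equation*}
As $c_j\psi\leq(2N-1)\psi<\pi$, a term can be negative only if $j$ is low and $k$ is high. Adding to it the term with $j$ and $k$ exchanged gives
\begin{equation*}
\eta^{j+k}\kappa^{s-1}\big(\kappa^{N+j}\sin v_2-\kappa^k\sin v_1\big),
\end{equation*}
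where $v_1=(k-s+1)\psi$ and $v_2=(N+s-1-j)\psi$. We have $0\leq v_1\leq v_2$ and $v_1+v_2=(N+k-j)\psi<\pi$, so $\sin v_2\geq\sin v_1\geq0$. Also, $N+j>k$. Therefore, $\im(U\bar V)\geq0$.

The number $\vartheta_U=(s-1)\psi+\arg B(X)$ is an argument of $U$, and it lies in $[0,\pi)$ because $\arg B(X)\leq N\psi$. The number $\vartheta_V=\arg(1-gX)-\arg(1-\eta w)\in(-\pi/2,\pi/2)$ is an argument of $V$, and it is nonnegative because $V$ lies in the first quadrant. Thus,
\begin{equation*}
\Theta(X)-\Theta_1(w)=\vartheta_U-\vartheta_V\in(-\pi/2,\pi).
\end{equation*}
This difference has a nonnegative sine, so it is nonnegative.

\emph{Step 4: The single-rate roots.} We finish with a modulus and phase argument of the kind used for the stability regions in \cite{Kaslik,Kipnis}. First, $\rho_1(0)=\eta<1/\kappa$. Let $\nu\neq0$ be as in the theorem and suppose that $\rho_1(\nu)\geq1/\kappa$. After conjugating $\nu$ if necessary, there is $w'$ with $0<|w'|\leq\kappa$, $\im w'\geq0$, and $\Phi_1(w')=1/\nu$. The number $\Theta_1(w')$ is nonnegative and congruent to $-\arg\nu$ modulo $2\pi$. With Step~3,
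\begin{equation*}
\Theta_1(w')\geq|\arg\nu|\geq\omega\geq\Theta_1(w).
\end{equation*}
For $N=1$ we have $t=g$, so (F2) holds on the whole half disc. Since $|w'|\leq|w|$, it gives $\arg w'\geq\arg w$. Then (F1), (F2), and Step~2 yield
\begin{equation*}
1/|\nu|=|\Phi_1(w')|\leq|\Phi_1(w)|<|\Phi(X)|=1/|\mu|,
\end{equation*}
which contradicts $|\nu|\leq|\mu|$.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
(a) As $N\to\infty$, we have $q=1$ and $t=\eta^{N-h}\to0$. By \eqref{eq:z0} and \eqref{eq:q1}, $J(N)\to\sigma$. If $\sigma>\cos\phi$, the same equations give $J(N)<\sigma$ for large $N$, so the infimum over either range is attained. If $\sigma\leq\cos\phi$, then $\mu_*\in\mathcal D$, and Theorem~\ref{thm:disc} gives $J(N)>\sigma$ for every $N\geq1$. The infimum $\sigma$ is then not attained.

(b) Suppose that \eqref{eq:criterion} holds, that is, $\mu_*\in\Omega_h$. Let $N\geq2$ and $i\geq1$. If $\mu_i=0$ or $|\arg\mu_i|\geq\phi$, we apply Theorem~\ref{thm:compare} with $\mu=\mu_*$ and $\nu=\mu_i$. Otherwise, $0<|\mu_i|\leq\sigma$ and $|\arg\mu_i|<\phi$, so $\mu_i\in\Omega_h$ by \eqref{eq:regions}, and we apply it with $\mu=\nu=\mu_i$. In both cases $\rho_1(\mu_i)<R(N)$. Hence, $R(1)<R(N)$.

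Conversely, both $N=1$ and $N=H$ have $t=\eta$, with $q=H$ and $q=1$, respectively. As $\eta\to0$, Lemma~\ref{lem:expansion} gives
\begin{equation*}
R(1)^H-R(H)^H=\eta\Big(\sigma^{h/H}\cos\frac\phi H-\cos\phi\Big)+O(\eta^2).
\end{equation*}
If \eqref{eq:criterion} fails, this is positive for all small $\eta$.

(c) Let $r=\max(\eta,R(N_0))<1$. If \eqref{eq:cutoff} holds, then $\eta^{qN}\leq r^{qN}<\epsilon\sigma/3$. Lemma~\ref{lem:lower} gives $R(N)^{qN}>\epsilon\sigma/3>r^{qN}$, so $R(N)>R(N_0)$. Only finitely many ratios remain, and a minimizer exists.

Finally, let $N>N^*$. By \eqref{eq:z0}, $J(N)\geq J(N^*)\geq\bar z_0(N^*)>\bar z_0(N)$, so $J(N)=\bar\rho(N)$. Since $0<J(N^*)<1$,
\begin{equation*}
R(N)\geq J(N^*)^{1/N}>J(N^*)^{1/N^*}\geq R(N^*).
\end{equation*}

\subsection{Proof of Theorem~\ref{thm:delay}}
\label{app:delay}
We first find the asymptotics of $R(1)$. The scalings are familiar from delay equations with large delay \cite{Lichtner,Kozyreff}, and we derive them directly.

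For $N=1$, the nonzero roots solve $z^h(z-\eta)=\epsilon\mu$. The functions $\xi\mapsto e^\xi(e^{\xi/h}-\eta)-\epsilon\mu_*$ converge locally uniformly to $\epsilon(e^\xi-\mu_*)$. By Hurwitz's theorem, $\mu_*$ has a root $\tilde z_h=e^{\xi_h/h}$ with $\xi_h\to\log\sigma+\ii\phi$. Thus, $\liminf R(1)^h\geq\sigma$ and $R(1)\to1$. Let $z_h$ be a root of modulus $R(1)$, belonging to a mode $\mu_i$ with $i\geq1$. Then $R(1)^h(R(1)-\eta)\leq\epsilon|\mu_i|$. It follows that
\begin{equation}
\label{eq:single}
R(1)^h\to\sigma,
\end{equation}
and that $|\mu_i|=\sigma$ for large $h$.

Now let $\sigma=1$, so that $\phi>0$. Write either $z_h$ or $\tilde z_h$ as $z=e^{-\delta+\ii\psi}$ with $|\psi|\leq\pi$, and call its mode $\mu$. Then $\delta>0$, $h\delta\to0$, and, for large $h$,
\begin{equation*}
(e^{-\delta}-\eta)^2+4\eta e^{-\delta}\sin^2(\psi/2)=\epsilon^2e^{2h\delta}.
\end{equation*}
Hence, $\psi\to0$ and $\eta\psi^2\sim2\epsilon^2h\delta$. Since $z\to1$, we have $z^h-\mu\to0$, which implies $\liminf|h\psi|\geq\phi$. For $\tilde z_h$ we have $h\psi\to\phi$. As $|z_h|\geq|\tilde z_h|$, we conclude that
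\begin{equation}
\label{eq:cubic}
-\log R(1)\sim\frac{\eta\phi^2}{2\epsilon^2h^3}.
\end{equation}

In case (a), we have $\sigma<1$, and Theorem~\ref{thm:disc} gives $R(N)^H>\sigma$ for all $N$. With \eqref{eq:single}, this yields $S(h)\to1$.

In cases (b) and (c), we have $\sigma>\cos\phi$. By \eqref{eq:q1}, there are an integer $s\geq1$ and $\sigma_1\in(0,\sigma)$, both independent of $h$, with $R(h+s)^{h+s}\leq\sigma_1$. On the other hand, once $\eta^H\leq\epsilon\sigma/3$, Lemma~\ref{lem:lower} gives $R(N)^H\geq R(N)^{qN}\geq\epsilon\sigma/3$ for all $N$. Therefore,
\begin{equation*}
\frac{\log(1/\sigma_1)}{h+s}\leq\max_{N\geq1}\log\frac1{R(N)}\leq\frac{\log(3/(\epsilon\sigma))}{h+1}.
\end{equation*}
Dividing by $-\log R(1)$ and using \eqref{eq:single} or \eqref{eq:cubic} proves (b) and (c).

\subsection{Proof of Proposition~\ref{prop:two}}
\label{app:two}
On a complete graph, $\mu_1=\dots=\mu_{n-1}$. On any other graph, $\lambda_1\leq1$ \cite[Lemma~1.7]{Chung}, so we may assume $\mu_1\geq0$.

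The function $\Phi$ increases from $0$ to $\infty$ on $(0,1/g)$, and $|\Phi(X)|\leq\Phi(|X|)$ for $|X|<1/g$. For $\mu>0$, the number $1/\rho_N(\mu)$ is therefore the solution of $\Phi(X)=1/\mu$ in $(0,1/g)$. Hence, $\rho_N$ is increasing on $[0,1]$, with $\rho_N(0)=g$. It remains to show that
\begin{equation}
\label{eq:negative}
\rho_N(-b')\leq\max\big(g,\rho_N(-b)\big)\quad\text{for }0<b'<b.
\end{equation}

Let $q=1$. Both roots of a real polynomial $z^2+e_1z+e_0$ lie in $|z|\leq r$, where $r>0$, if and only if $e_0\leq r^2$ and $r|e_1|\leq r^2+e_0$. These conditions define a convex set. The coefficients of $P_\mu$ are affine in $\mu$, so \eqref{eq:negative} follows.

Let $q\geq2$ and suppose that $r=1/\rho_N(-b')<1/g$. There is $X\in\mathcal H$ with $|X|=r$ and $\Phi(X)=-1/b'$. Then $\Theta(X)\geq\pi$, so $\arg X\geq\arg X_\pi(r)$ by (F2). By (F1), $|\Phi(X_\pi(r))|\geq1/b'>1/b$. By (F3), $\Phi(X_\pi(r'))=-1/b$ for some $r'<r$. Thus, $\rho_N(-b)>\rho_N(-b')$, which proves \eqref{eq:negative}.

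\subsection{Proof of Proposition~\ref{prop:divisor}}
\label{app:divisor}
Let $q_0=H/N_0$ and choose $c$ with
\begin{equation*}
1-\cos\frac{\pi}{q_0+1}<c<1-\cos\frac\pi{q_0}.
\end{equation*}
A cycle with an even number $n$ of vertices has $\mu_1=\cos(2\pi/n)$ and $\mu_{n-1}=-1$. Choose the gain so that $\mu_1=1-c\eta$, and let $n\to\infty$, so that $\eta\to0$.

If $N$ divides $H$, then $q=H/N$, $t=\eta$, and $R(N)^H=\bar\rho(N)^q$. By Appendix~\ref{app:two}, $z=\rho_N(\mu_1)$ is itself a root, and $\mu_1<z^q<1$. Thus, $1-z=O(\eta)$. Now \eqref{eq:rootform} gives $z^q=\mu_1+O(\eta^2)$, and hence $1-z=c\eta/q+O(\eta^2)$. Using \eqref{eq:rootform} once more, and Lemma~\ref{lem:expansion} for the mode $-1$, we get
\begin{align}
\rho_N(\mu_1)^q&=1-c\eta+c\eta^2/q+O(\eta^3),\label{eq:pos}\\
\rho_N(-1)^q&=1-\big(1-\cos(\pi/q)\big)\eta+O(\eta^2).\label{eq:neg}
\end{align}
For small $\eta$, Proposition~\ref{prop:two} and the choice of $c$ show that $R(N_0)^H$ equals \eqref{eq:pos} with $q=q_0$. This value is exceeded by \eqref{eq:pos} if $q<q_0$, and by \eqref{eq:neg} if $q>q_0$.

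If $N$ does not divide $H$, then $qN\geq H+1$. Theorem~\ref{thm:disc} gives
\begin{equation*}
R(N)^H>\mu_1^{H/(H+1)}=1-\frac{H}{H+1}c\eta+O(\eta^2).
\end{equation*}
This bound is independent of $N$ and also exceeds $R(N_0)^H$ for small $\eta$.

\end{document}
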